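# On the Number of Bits Needed to Approximate a Kernel Matrix for Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A large kernel matrix is often replaced, before training, by a compressed version built without the labels. This paper determines how small that version can be. We model it as an arbitrary string of $B$ bits. From this string and $m$ labels, an arbitrary algorithm computes a kernel expansion, which is evaluated with the exact kernel.

In the worst case over bounded kernels and distributions, with bounded labels and $B\ge\log^3m$, we find the optimal excess risk relative to a ball of fixed radius at least 4. It is $\Theta(m^{-1/2}+B^{-1/4})$ for the hinge and absolute losses, and $\Theta(m^{-1/2}+B^{-1/3})$ for the square loss with clipped predictions. Keeping the full rate thus takes $\Theta(m^2)$ bits for SVMs and $\Theta(m^{3/2})$ bits for ridge regression, whatever the form of the approximation. We also find the optimal trade-off for well-specified regression under polynomial eigenvalue decay, and give a lower bound on the classification error. The upper bounds are attained by a quantized eigendecomposition.

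## 1 Introduction

Support vector machines (SVMs) and kernel ridge regression (KRR) are trained on a matrix with $m^2$ entries, which for large samples does not fit in memory. Many compact substitutes have been designed. They include low-rank factorizations (Williams and Seeger, 2000), sparsified or rounded matrices (Achlioptas *et al.*, 2001), block structures (Si *et al.*, 2014) and random features, possibly of low precision (Rahimi and Recht, 2007; Zhang *et al.*, 2019).

Cortes *et al.* (2010) analyzed an arbitrary substitute that is used for training, with the true kernel used for prediction. Their stability bounds give sufficient conditions for accuracy to be preserved. How much of the kernel matrix is *necessary*? Could an approximation not yet invented be far smaller than the known ones and equally accurate?

Earlier answers concern particular resources. For ridge regression, a rank of about the effective dimension suffices (Bach, 2013; Rudi *et al.*, 2015). For Lipschitz losses, the known worst-case guarantee needs a rank of order $m$ (Della Vecchia *et al.*, 2024). The closest work is that of Cesa-Bianchi *et al.* (2015), who prove lower bounds for algorithms that use a low-rank matrix or read few entries. In particular, $B$ entries leave an optimization error of $\Omega(B^{-1/4})$ for the absolute loss. Fernandez *et al.* (2019) bound the number of entries needed for KRR. These results are incomparable with ours: their algorithms may consult the labels, but cannot read the whole matrix and then summarize it. Their hard instances are block matrices, which can be stored in $O(m\log m)$ bits. Storage lower bounds are known for recovering inner products (Alon and Klartag, 2017) or quadratic forms (Andoni *et al.*, 2016), but a learner need recover neither.

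We give matching upper and lower bounds over all label-independent approximations of $B$ bits and all training algorithms. The following rates are worst-case over kernels with $K(x,x)\le1$, and hold once $B$ exceeds a fixed power of $\log m$. In the first two rows the labels are bounded and the comparison is with a ball of fixed radius at least 4. Regression predictions may be clipped.

| Problem | Optimal excess risk | Bits for the full rate |
|---|---|---|
| Hinge or absolute loss | $m^{-1/2}+B^{-1/4}$ | $m^2$ |
| Square loss | $m^{-1/2}+B^{-1/3}$ | $m^{3/2}$ |
| Square loss, target in the unit ball, eigenvalues at most $j^{-p}$, $p>1$ | $m^{-p/(p+1)}+B^{-p/(p+2)}$ | $m\cdot m^{1/(p+1)}$ |

For SVMs, therefore, no approximation improves by more than a constant factor on discarding points until the remaining matrix fits. For regression, a constant number of bits per point and per effective dimension is necessary and sufficient.

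The lower bounds are delicate because the exact kernel is used for prediction. For isotropic features and a linear target, a multiple of $\sum_iy_iK(x_i,\cdot)$ is accurate, and it is formed from zero bits. The learner can thus output a good hypothesis without knowing what it is, and standard bounds on estimation under communication constraints do not apply. We show that this blind success cannot occur at two eigenvalue scales at once.

Section 2 defines the model and proves the stability bounds behind our upper bounds. Section 3 contains the main lower bound argument. Section 4 combines them into bounds on learning accuracy.

## 2 Kernel Compression Analysis

Let $K$ be a positive semidefinite kernel with $K(x,x)\le1$, and let $\|\cdot\|_K$ be the norm of its Hilbert space. The sample $(x_1,y_1),\dots,(x_m,y_m)$ is drawn i.i.d. from a distribution $P$. The loss is the hinge loss with $y\in\{\pm1\}$, or the absolute or square loss with $|y|\le1$ unless stated otherwise. We write $R$ for the risk and $\widehat R$ for the empirical risk. The letters $c,C$ denote positive constants that may change from line to line, and logarithms are natural.

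**Definition 1.** A *$B$-bit scheme* consists of an encoder and a decoder, which know the function $K$ and share random bits. The encoder maps $(x_1,\dots,x_m)$ to a string $M\in\{0,1\}^B$. The decoder maps $M$ and the labels to $\boldsymbol\alpha\in\mathbb R^m$ and returns
$$h=\sum_{i=1}^m\alpha_iK(x_i,\cdot).$$
For the two regression losses, the decoder may also add an arbitrary function $h_0$ of its choice, and may clip the sum to $[-1,1]$.

Running time is unrestricted. The term $h_0$ lets our regression lower bounds cover methods, such as random features, that do not predict with $K$. Our upper bounds take $h_0=0$, and their encoder reads only the kernel matrix.

In this section only the first $n\le m$ points are used, and $\mathbf K$, $\mathbf y$ and $\widehat R$ refer to them.

### 2.1 Quantized eigendecomposition

Let $\mathbf A=\mathbf K/n$ have eigenvalues $\hat\mu_j$. For $\theta>0$, define
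$$\Gamma(\theta)=\sum_j\log(1+\hat\mu_j/\theta)\le1/\theta .$$
Round each eigenvalue down to a multiple of $\theta$. Let $\mathbf D$ be the diagonal matrix of the $r$ nonzero results, and let $\mathbf U$ contain the corresponding eigenvectors. Then $r\le2\Gamma(\theta)$, $\mathbf D\succeq\theta\mathbf I$, and $0\preceq\mathbf A-\mathbf{UDU}^\top\preceq\theta\mathbf I$.

Next, using random rounding as in Achlioptas *et al.* (2001), round the entries of $\mathbf{UD}$ independently and without bias to adjacent multiples of $c_0\theta/\sqrt n$. Here $c_0$ is a small absolute constant. Call the result $\mathbf W=\mathbf{UD}+\mathbf N$. The approximation is $\mathbf K'=n\mathbf A'$, where
$$\mathbf A'=\mathbf W\mathbf D^{-1}\mathbf W^\top=\mathbf{UDU}^\top+\mathbf U\mathbf N^\top+\mathbf N\mathbf D^{-1}\mathbf W^\top.\tag{1}$$

**Proposition 1.** *Given $n$ and $\theta$, the matrix $\mathbf K'$ can be encoded in $Cn(1+\Gamma(\theta))$ bits. The event $\mathcal G=\{\|\mathbf N\|_2\le\theta/4\}$ has probability at least $1-e^{-n}$, and on it $\|\mathbf K'-\mathbf K\|_2\le2n\theta$. For every fixed unit vector $\mathbf u$,*
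$$\mathbb E\|\mathbf N^\top\mathbf u\|^2+\mathbb E\|\mathbf N^\top\mathbf U\|_2^2\le C\theta^2r/n.\tag{2}$$

*Proof.* In grid units, the entries of column $j$ of $\mathbf W$ are integers of average magnitude at most $1+\hat\mu_j/(c_0\theta)$. Encode each integer $\ell$ with a prefix code of length $O(\log(2+|\ell|))$. By concavity, and since $\hat\mu_j\ge\theta$, the column and its eigenvalue take $O(n\log(1+\hat\mu_j/\theta))$ bits.

For fixed unit vectors $\mathbf u,\mathbf w$, Hoeffding's inequality shows that $\mathbf u^\top\mathbf N\mathbf w$ is sub-Gaussian with parameter $c_0\theta/\sqrt n$. The usual net argument (Vershynin, 2018, Section 4.4) gives the bound on $\mathcal G$ when applied in dimensions $n\times r$. It gives (2) when applied in dimensions $1\times r$ and $r\times r$.

On $\mathcal G$ we have $\|\mathbf D^{-1}\mathbf W^\top\|_2\le5/4$, so (1) yields $\|\mathbf A'-\mathbf A\|_2\le\theta+\theta/4+5\theta/16\le2\theta$. □

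### 2.2 Kernel Ridge Regression

**Proposition 2.** *Let the labels be real, let $\theta=\lambda/8$, and let $h'=\sum_i\alpha_iK(x_i,\cdot)$ with $\boldsymbol\alpha=(\mathbf K'+n\lambda\mathbf I)^{-1}\mathbf y$. On $\mathcal G$, for the square loss and all $f$,*
$$\widehat R(h')+\tfrac\lambda2\|h'\|_K^2\le\widehat R(f)+\lambda\|f\|_K^2+\zeta,\tag{3}$$
*where $\zeta\ge0$ has expectation at most $Cr\|\mathbf y\|^2/n^2$ over the rounding.*

*Proof.* Let $\mathbf e=(\mathbf K-\mathbf K')\boldsymbol\alpha$, so that $y_i-h'(x_i)=n\lambda\alpha_i-e_i$. Expanding the square gives
$$(y_i-f(x_i))^2\ge(y_i-h'(x_i))^2-2n\lambda\alpha_i\big(f(x_i)-h'(x_i)\big)-e_i^2.$$
Average over $i$ and add $\lambda\|f\|_K^2\ge\lambda\|h'\|_K^2+2\lambda\langle h',f-h'\rangle_K$. The inner products cancel, leaving
$$\widehat R(h')+\lambda\|h'\|_K^2\le\widehat R(f)+\lambda\|f\|_K^2+\|\mathbf e\|^2/n.\tag{4}$$

To bound the last term, put $\mathbf a=\sqrt n\,\boldsymbol\alpha$, $\bar{\mathbf y}=\mathbf y/\sqrt n$, $\mathbf w=\mathbf D^{-1}\mathbf W^\top\mathbf a$, $H=\sqrt\theta\,\|h'\|_K$ and $q=\|\mathbf N^\top\mathbf a\|$. Since $\|h'\|_K^2=\mathbf a^\top\mathbf A\mathbf a$, both $\|(\mathbf A-\mathbf{UDU}^\top)\mathbf a\|$ and $\theta\|\mathbf U^\top\mathbf a\|$ are at most $H$. Hence $\theta\|\mathbf w\|\le H+q$, and by (1),
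$$\|\mathbf e\|/\sqrt n=\|(\mathbf A'-\mathbf A)\mathbf a\|\le H+q+\tfrac\theta4\|\mathbf w\|\le\tfrac54(H+q).$$

The vector $\mathbf A'\mathbf a=(\mathbf U+\mathbf N\mathbf D^{-1})\mathbf D\mathbf w$ has norm at most $\|\bar{\mathbf y}\|$, so $\|\mathbf{Dw}\|\le\frac43\|\bar{\mathbf y}\|$. Multiply the identity $\lambda\mathbf a=\bar{\mathbf y}-\mathbf{UDw}-\mathbf{Nw}$ by $\mathbf N^\top/\lambda$. Since $\theta\le\lambda$, this gives
$$q\le q_0+\tfrac1{16}(H+q),\qquad q_0=\lambda^{-1}\Big(\|\mathbf N^\top\bar{\mathbf y}\|+\tfrac43\|\mathbf N^\top\mathbf U\|_2\|\bar{\mathbf y}\|\Big).$$
Thus $H+q\le\frac{16}{15}(H+q_0)$, and $\|\mathbf e\|^2/n\le4H^2+4q_0^2=\frac\lambda2\|h'\|_K^2+4q_0^2$. Insert this in (4), set $\zeta=4q_0^2$, and apply (2). □

### 2.3 Support Vector Machines

For a convex 1-Lipschitz loss $L$, let $F(f)=\widehat R(f)+\frac\lambda2\|f\|_K^2$. The next bound is a standard duality gap computation.

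**Proposition 3.** *Let $\boldsymbol\alpha$ be a dual solution of this problem with $\mathbf K$ replaced by any positive semidefinite $\mathbf K'$, and let $h'=\sum_i\alpha_iK(x_i,\cdot)$. Then, for all $f$,*
$$F(h')+\tfrac\lambda2\|f-h'\|_K^2\le F(f)+\frac{2\|\mathbf K'-\mathbf K\|_2}{\lambda n}.$$

*Proof.* By the optimality conditions, $-n\lambda\alpha_i$ is a subgradient of $L(y_i,\cdot)$ at $(\mathbf K'\boldsymbol\alpha)_i$. In particular $|\alpha_i|\le1/(n\lambda)$. With $\mathbf e=(\mathbf K-\mathbf K')\boldsymbol\alpha$, the subgradient inequality and the Lipschitz property give
$$L(y_i,f(x_i))\ge L(y_i,h'(x_i))-n\lambda\alpha_i\big(f(x_i)-h'(x_i)\big)-2|e_i|.$$
Average over $i$, expand $\frac\lambda2\|f\|_K^2$ around $h'$, and use $\|\mathbf e\|_1\le\sqrt n\,\|\mathbf K'-\mathbf K\|_2\|\boldsymbol\alpha\|\le\|\mathbf K'-\mathbf K\|_2/\lambda$. □

## 3 Information Analysis

Let $\gamma$ be the standard Gaussian law on $\mathbb R^m$. We use the transportation inequality of Talagrand (1996): every law $Q$ on $\mathbb R^m$ has a coupling $(\mathbf z,\mathbf z_0)$ with $\gamma$ such that
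$$\mathbb E\|\mathbf z-\mathbf z_0\|^2\le2\,\mathrm{KL}(Q\|\gamma).\tag{5}$$

Fix $\tau>0$. Let $P_{\mathbf z}=N(\tau\mathbf z,\mathbf I)$ and $P_\circ=\int P_{\mathbf z}\,d\gamma(\mathbf z)$. Since $\mathrm{KL}(P_{\mathbf z}\|P_{\mathbf z'})=\tau^2\|\mathbf z-\mathbf z'\|^2/2$, convexity and (5) give $\mathrm{KL}(\int P_{\mathbf z}\,dQ\,\|\,P_\circ)\le\tau^2\,\mathrm{KL}(Q\|\gamma)$. Consequently, if $\mathbf z_0\sim\gamma$, and $\mathbf Y$ has law $P_{\mathbf z_0}$ given $(\mathbf z_0,V)$, then
$$I(V;\mathbf Y)\le\tau^2I(V;\mathbf z_0).\tag{6}$$

This is the Gaussian strong data processing inequality. Inequalities of this kind are the usual route to lower bounds when two parties hold correlated samples (Ahlswede and Csiszár, 1986; Hadar *et al.*, 2019). They limit what the decoder knows. We must instead limit the quantity $\langle\mathbf z,\boldsymbol\alpha\rangle$, which involves the uncompressed feature vector $\mathbf z$.

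### 3.1 Two features

Think of $Q_1$ and $Q_2$ as the laws of two feature vectors given the stored string. We show that a single vector $\boldsymbol\alpha$ cannot respond to the two features with different gains.

**Proposition 4.** *Let $\mathrm{KL}(Q_k\|\gamma)\le J$ for $k=1,2$, with $\tau^2J\le1/32$. For arbitrary measurable $\boldsymbol\alpha(\cdot)$, $o_1(\cdot)$ and $o_2(\cdot)$, define*
$$S_k(\mathbf z,\mathbf Y)=\langle\mathbf z,\boldsymbol\alpha(\mathbf Y)\rangle+o_k(\mathbf Y).$$
*Then for some $k\in\{1,2\}$, with $\mathbf z\sim Q_k$, one of the following events has probability at least $1/16$:*

*(a) $|S_k(\mathbf z,\mathbf Y)|>1/20$, where $\mathbf Y\sim P_\circ$ is independent of $\mathbf z$;*

*(b) $|S_k(\mathbf z,\mathbf Y)-1/k|>1/20$, where $\mathbf Y\sim P_{\mathbf z}$.*

*Proof.* Let $\eta$ be the largest of the four probabilities. By (5), we can couple $\mathbf z_0\sim\gamma$, $\mathbf z_1\sim Q_1$ and $\mathbf z_2\sim Q_2$ so that $\mathbb E\|\mathbf z_k-\mathbf z_0\|^2\le2J$. Then $\Delta=\mathbf z_1-\mathbf z_2$ satisfies $\mathbb E\|\Delta\|^2\le8J$.

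Although $\Delta$ is short, it may reveal $\mathbf z_0$ completely. We cannot mask it with Gaussian noise, because $\boldsymbol\alpha$ may be arbitrarily long. We mask it instead with draws from $Q_1$, to which $\boldsymbol\alpha$ is insensitive when (a) is unlikely. Let $\mathbf z',\mathbf z''\sim Q_1$ be independent of each other and of the coupling, and set
$$V=\Delta+\mathbf z'-\mathbf z''.$$
Given all these vectors, draw $\mathbf Y\sim P_{\mathbf z_0}$. Also draw $\mathbf Y_\circ\sim P_\circ$ independently of everything.

*The pairs $(V,\mathbf Y)$ and $(V,\mathbf Y_\circ)$ are close in law.* By data processing, the law of $\mathbf z'-\mathbf z''$ has divergence at most $2J$ from $N(0,2\mathbf I)$. This law is centered, so translating it by a vector $\mathbf u$ increases the divergence by exactly $\|\mathbf u\|^2/4$. Therefore
$$I(V;\mathbf z_0)\le I(V;\Delta)\le\mathbb E\,\mathrm{KL}\big(P_{V|\Delta}\,\|\,N(0,2\mathbf I)\big)\le4J.$$
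By (6) and Pinsker's inequality, the two pairs are at total variation distance at most $\tau\sqrt{2J}$.

*A small $\eta$ would separate them.* Consider the statistic
$$T(V,\cdot)=\langle V,\boldsymbol\alpha\rangle+o_1-o_2=S_1(\mathbf z_1,\cdot)-S_2(\mathbf z_2,\cdot)+S_1(\mathbf z',\cdot)-S_1(\mathbf z'',\cdot).$$
At $\mathbf Y_\circ$, all four terms are distributed as in (a). Hence $T\le1/5$ except with probability $4\eta$.

At $\mathbf Y$, the last two terms are again distributed as in (a). For $k=1,2$, drawing $\mathbf Y$ from $P_{\mathbf z_0}$ instead of $P_{\mathbf z_k}$ costs a divergence of at most $\tau^2J$. So the law of $(\mathbf z_k,\mathbf Y)$ is within total variation $\tau\sqrt{J/2}$ of the law in (b). Hence $T\ge1-\frac12-\frac15=\frac3{10}$ except with probability $4\eta+\tau\sqrt{2J}$.

Comparing the two conclusions gives $1-8\eta\le2\tau\sqrt{2J}\le1/2$. □

### 3.2 Many features

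Let $\mathbf z_{j,k}$, for $1\le j\le d$ and $k\in\{0,1,2\}$, and $\mathbf g$ be independent with law $\gamma$. The vectors with $k\in\{1,2\}$ are the *features*, and those with $k=0$ are hidden noise. Let $b$ be uniform on $\{0,1,2\}^d$ and independent of them. Define
$$\mathbf Y=\tau\sum_{j=1}^d\mathbf z_{j,b_j}+\mathbf g,\qquad\beta_{j,k}=\tau\,1_{b_j=k}\ \ (k=1,2),\qquad\kappa=\tau\sqrt d.\tag{7}$$
Thus $\beta\in\mathbb R^{2d}$ and $\|\beta\|\le\kappa$. Let $M\in\{0,1\}^B$ be a function of the features and of independent shared randomness $\omega$.

We pass from two features to many by a direct sum argument, in the spirit of Garg *et al.* (2014). Revealing all the other features would not work, since $M$ could then carry $B$ bits about each remaining one. We reveal only the groups in $A=\{j:b_j\ne0\}$. Specifically, let the *context* $\mathcal C_j$ consist of $\omega$, $M$, all $b_l$ and $\mathbf z_{l,0}$ with $l\ne j$, and the features with index in $A\setminus\{j\}$.

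**Proposition 5.** *Suppose that $\kappa^2B\le d^2/200$. Let*
$$v_{j,k}=k\,\langle\mathbf z_{j,k},\boldsymbol\alpha_j\rangle+o_{j,k}\qquad(k=1,2),\tag{8}$$
*where $\boldsymbol\alpha_j$ and $o_{j,k}$ are functions of $(\mathcal C_j,\mathbf Y)$. Then $\|v-\beta\|\ge\kappa/300$ with probability at least $1/200$.*

*Proof.* Write $Z_j=(\mathbf z_{j,1},\mathbf z_{j,2})$. Let $J_j$ be the divergence from $\gamma\otimes\gamma$ of the law of $Z_j$ given $\mathcal C_j$. For a fixed set $A'$, put $\iota(j,A')=I(Z_j;M\mid\omega,Z_{A'})$. Then $\mathbb EJ_j=\mathbb E\,\iota(j,A\setminus\{j\})$.

Since the $Z_j$ are independent,
$$\sum_{j\notin A'}\iota(j,A')\le I\big((Z_j)_{j\notin A'};M\mid\omega,Z_{A'}\big)\le B.$$
The event $j\notin A$ has probability $1/3$ and is independent of $A\setminus\{j\}$. Averaging over $A'=A$ therefore gives $\sum_j\mathbb EJ_j\le3B$. By Markov's inequality, the average over $j$ of $\Pr[\tau^2J_j>1/32]$ is at most $96\kappa^2B/d^2\le1/2$.

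Call $j$ *missed* if $|v_{j,k}-\beta_{j,k}|>\tau/20$ for some $k$. Condition on a context with $\tau^2J_j\le1/32$. The index $b_j$ is still uniform and independent of $Z_j$, and $\mathbf Y$ is a known vector plus $\tau\mathbf z_{j,b_j}+\mathbf g$. Apply Proposition 4 to $S_k=v_{j,k}/(k\tau)$. Case (a) corresponds to $b_j=0$ and case (b) to $b_j=k$. So $j$ is missed with conditional probability at least $1/48$.

The expected fraction of missed indices is thus at least $1/96$. The fraction is then at least $1/192$ with probability at least $1/192$. On that event, $\|v-\beta\|^2\ge\kappa^2/(400\cdot192)\ge(\kappa/300)^2$. □

## 4 Application to Learning Accuracy

### 4.1 Bounded kernels

Define the optimal excess risk of $B$-bit schemes by
$$\mathcal E(m,B,\Lambda)=\sup_K\ \inf_{\text{schemes}}\ \sup_P\Big\{\mathbb E\,R(h)-\inf_{\|f\|_K\le\Lambda}R(f)\Big\},$$
where $K$ ranges over kernels with $K(x,x)\le1$.

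**Theorem 1.** *Let $m\ge2$, $B\ge\log^3m$ and $\Lambda\ge4$. Up to absolute constant factors,*
$$\mathcal E(m,B,\Lambda)\asymp\min\Big\{1,\ \frac\Lambda{\sqrt m}+\frac\Lambda{B^{1/4}}\Big\}\quad\text{for the hinge and absolute losses,}$$
$$\mathcal E(m,B,\Lambda)\asymp\min\Big\{1,\ \frac\Lambda{\sqrt m}+\Big(\frac{\Lambda^4}B\Big)^{1/3}\Big\}\quad\text{for the square loss.}$$

*Proof of the upper bounds.* The hypothesis $h=0$ has excess risk at most 1. This also covers the case $n=0$ below. Otherwise, let $\lambda=1/(\Lambda\sqrt n)$.

For the Lipschitz losses, take $n=\min\{m,\lfloor c\sqrt B\rfloor\}$, $\theta=1/n$, and a rounding in $\mathcal G$. By Proposition 1, this uses at most $B$ bits and $\|\mathbf K'-\mathbf K\|_2\le2$. Proposition 3 and Lemma 1 (see Appendix) bound the excess risk by $\lambda\Lambda^2/2+6/(\lambda n)=O(\Lambda/\sqrt n)$.

For the square loss, take $\theta=\lambda/8$, which uses $O(\Lambda n^{3/2})$ bits, and $n=\min\{m,\lfloor c(B/\Lambda)^{2/3}\rfloor\}$. Return the clipped hypothesis of Proposition 2. Clipping does not increase $\widehat R$, and the clipped loss is 4-Lipschitz and bounded by 4. Since $r\le1/\theta$, inequality (3) and Lemma 1 bound the excess risk by $\lambda\Lambda^2+C/(\lambda n)+Ce^{-n}=O(\Lambda/\sqrt n)$. □

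*Proof of the lower bounds.* **Common construction.** Let $x\in\mathbb R^{2d}$ be standard Gaussian, with coordinates $x_{j,k}$ for $k=1,2$. The set $\Omega=\{\|x\|^2\le8d\}$ has probability at least $1-e^{-d}$. Write $\bar x=x\,1_\Omega(x)$ and
$$K_0(x,x')=\frac1{16d}\sum_{j,k}k\,\bar x_{j,k}\,\bar x'_{j,k}.$$
Then $K_0(x,x)\le1$, and the function $u\cdot\bar x$ has squared norm at most $16d\|u\|^2$.

Identify the columns of the sample with the features in (7). Given $b$, the pairs $(x_i,Y_i)$ are i.i.d., and $Y\mid x\sim N(\beta\cdot x,\sigma^2)$ with $\sigma^2=1+\kappa^2-\|\beta\|^2$. Labels will be generated from $Y$. We will choose $d$, $\kappa$ and a scale $\delta\le1$ such that
$$\kappa^2B\le d^2/200,\qquad me^{-d}\le1/400,\qquad\epsilon:=\kappa^4+e^{-d/2}\le c_1\kappa^2,\tag{9}$$
where $c_1$ is a sufficiently small absolute constant.

For each loss we construct a comparator $f_\beta$, and attach to every possible output $h$ a vector $v$, such that
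$$R(h)-R(f_\beta)\ge\delta\big(c\min\{\|v-\beta\|,\kappa\}^2-C\epsilon\big).\tag{10}$$
Whenever all sample points lie in $\Omega$, this vector will have the form (8). By Proposition 5 and (9), $\|v-\beta\|\ge\kappa/300$ with probability at least $1/400$. Taking expectations in (10) then shows that, for some $b$,
$$\mathbb E\,R(h)-R(f_\beta)\ge c\,\delta\kappa^2.\tag{11}$$

**Regression losses.** Use the kernel $K_0$ and $f_\beta=\delta\,\beta\cdot\bar x$. Before clipping, the output is $\tilde h=\delta\,u\cdot\bar x+h_0$, where $u_{j,k}=k\langle\mathbf z_{j,k},\boldsymbol\alpha\rangle/(16d\delta)$ if the sample lies in $\Omega$.

Let $\rho(g)=(\mathbb E\min\{g(x)^2,1/4\})^{1/2}$. This functional satisfies the triangle inequality, and $\rho(w\cdot x)\ge c\min\{\|w\|,1\}$. We claim that
$$R(h)-R(f_\beta)\ge\delta\big(c\,\rho(\tilde h/\delta-\beta\cdot x)^2-C\epsilon\big).\tag{12}$$
The event $|\beta\cdot x|>1/2$ has probability $O(\kappa^4)$. Outside it, clipping does not change $\min\{|\tilde h/\delta-\beta\cdot x|,1/2\}$. So it suffices to prove (12) with $h$ in place of $\tilde h$.

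For the square loss, let $y=\operatorname{sign}Y$ and $\delta=\sqrt{2/\pi}$. The regression function is $f^*(x)=2\Phi(\beta\cdot x/\sigma)-1$, where $\Phi$ is the normal distribution function. Taylor's formula gives $\mathbb E(f^*-\delta\beta\cdot x)^2\le C\kappa^6$. Hence
$$R(h)-R(f_\beta)=\mathbb E(h-f^*)^2-\mathbb E(f_\beta-f^*)^2\ge\tfrac12\mathbb E(h-\delta\beta\cdot x)^2-C\epsilon,$$
which implies (12).

For the absolute loss, let $y=\delta\operatorname{clip}(Y)$, where clip is the projection onto $[-1,1]$. The conditional median is $\delta\operatorname{clip}(\beta\cdot x)$, and $f_\beta$ is within $C\delta\epsilon$ of it in $L^1$. When $|\beta\cdot x|\le1/2$, the conditional density of $y/\delta$ is bounded below within distance $1/2$ of its median. The conditional excess loss of $h$ is then at least $c\delta\min\{(h/\delta-\beta\cdot x)^2,1/4\}$. It is nonnegative elsewhere, so (12) follows.

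To account for $h_0$, let the decoder choose $o\in\mathbb R^{2d}$ minimizing $\rho(h_0/\delta-o\cdot x)$ to within $\kappa^2$, and set $v=u+o$. Comparing $o$ with $\beta-u$ gives
$$\rho((v-\beta)\cdot x)\le2\rho\big(h_0/\delta-(\beta-u)\cdot x\big)+\kappa^2\le2\rho(\tilde h/\delta-\beta\cdot x)+e^{-d/2}+\kappa^2.$$
Together with (12), this proves (10).

**Hinge loss.** We add points near the margin that make the risk locally quadratic. Let $\delta\le1/2$. An input is a triple $(x,s,t)$, with $(s,t)$ independent of $x$ and $s$ uniform on $\{0,1\}$.

- If $s=0$, then $t=1$. The label is $\operatorname{sign}Y$ with probability $\frac13\sqrt{\pi(1+\kappa^2)/2}$, and a fair coin otherwise. This gives $\mathbb E[yx\mid s=0]=\beta/3$.
- If $s=1$, then $t$ has density $t/(2\delta)$ on $[1-\delta,1+\delta]$. The label is $+1$ with probability $2/3$, independently of the rest.

The kernel is $(ss'+K_0(x,x'))/(8tt')$, which is at most 1 on the diagonal. Every function in its Hilbert space can be written as
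$$h=\big((1+\delta v_0)s+\delta\,v\cdot\bar x\big)/t .$$
Include the pairs $(s_i,t_i)$ and the label coins in $\omega$. The factors $1/t_i$ can then be absorbed into $\boldsymbol\alpha$, so $v$ has the form (8). Let $f_\beta$ correspond to $v_0=0$ and $v=\beta$. Its squared norm is at most $8(1+16d\delta^2\kappa^2)$.

Put $\xi=v_0+v\cdot\bar x$. Given $x$ and $s=1$, the expected hinge loss is at least
$$\frac23\cdot\frac\delta2\int_{-1}^1(a-\xi)_+\,da+\frac13(2+\delta\xi)=\frac23+\frac\delta6+\frac\delta3\psi(\xi),$$
where $\psi(\xi)=\xi^2/2$ for $|\xi|\le1$ and $\psi(\xi)=|\xi|-1/2$ otherwise. Given $s=0$, the loss is at least $1-\delta y\,v\cdot\bar x$. By symmetry and convexity, $\mathbb E\psi(\xi)\ge\mathbb E\psi(v\cdot\bar x)$. Hence, with $R_0=\frac56+\frac\delta{12}$,
$$R(h)\ge R_0+\tfrac\delta6G(v),\qquad G(v)=\mathbb E\psi(v\cdot\bar x)-3v\cdot\mathbb E[y\bar x\mid s=0].$$

For $f_\beta$, the pointwise bounds are equalities unless $|\beta\cdot x|>1$, and they lose at most $2\delta(\beta\cdot x)^4$. Thus $R(f_\beta)\le R_0+\frac\delta6G(\beta)+C\delta\kappa^4$.

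Since $0\le\xi^2/2-\psi(\xi)\le\xi^4$, we have $G(v)-G(\beta)=\frac12\|v-\beta\|^2+O(\epsilon)$ for $\|v-\beta\|\le\kappa$. By (9), this difference is at least $\kappa^2/4$ on the boundary of that ball. By convexity of $G$, the same holds outside it. This proves (10).

**Parameters.** For the hinge and absolute losses, let $\kappa$ be a small constant, $d=\lceil C\max\{\sqrt B,\Lambda^2\}\rceil$ and $\delta=\Lambda/\sqrt d$. For the square loss, let $d=\lceil C\max\{(\Lambda^2B)^{1/3},\Lambda^2\}\rceil$ and $\kappa^2=\Lambda^2/(16d)$.

For large $C$, the assumptions $B\ge\log^3m$ and $\Lambda\ge4$ give (9) and $\|f_\beta\|_K\le\Lambda$. The bound (11) becomes $c\min\{1,\Lambda B^{-1/4}\}$ and $c\min\{1,(\Lambda^4/B)^{1/3}\}$ respectively.

**The term in $m$.** This part is classical. Take the identity kernel on $d'$ equally likely points, and labels in $\{\pm1\}$ with means $\pm a$. If $a^2\le c\min\{1,d'/m\}$, every learner gets a constant fraction of the signs wrong in expectation, by Assouad's lemma (Tsybakov, 2009).

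For the Lipschitz losses, take $d'=\lfloor\Lambda^2\rfloor$ and $a=c\min\{1,\Lambda/\sqrt m\}$. A wrong sign then costs at least $a$. For the square loss, take $a^2=c\min\{1,\Lambda/\sqrt m\}$ and $d'=\lfloor\Lambda^2/a^2\rfloor$. A wrong sign then costs at least $a^2$. In each case the Bayes predictor has norm at most $\Lambda$. □

### 4.2 Regression under eigenvalue decay

Fix $p>1$, and let $\Sigma=\mathbb E[K(x,\cdot)\otimes K(x,\cdot)]$. Consider the distributions for which

- the eigenvalues of $\Sigma$ satisfy $\mu_j\le j^{-p}$;
- the function $f^*(x)=\mathbb E[y\mid x]$ has $\|f^*\|_K\le1$;
- $\operatorname{Var}(y\mid x)\le2$, the labels being possibly unbounded.

Let $\mathcal E_p(m,B)$ be the minimax value of $\mathbb E\|h-f^*\|_{L^2(P)}^2$, defined as above with $P$ restricted to this class. Without a limit on storage, the classical rate is $m^{-p/(p+1)}$ (Caponnetto and De Vito, 2007).

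**Theorem 2.** *For $m\ge2$ and $B\ge\log^{p+2}m$, up to factors depending only on $p$,*
$$\mathcal E_p(m,B)\asymp m^{-p/(p+1)}+B^{-p/(p+2)}.$$

*Proof.* For the lower bound in $B$, use the kernel $(2d)^{1-p}K_0$ and the labels $y=Y1_\Omega(x)$. Take $\delta=1$, $\kappa^2=(2d)^{-p}/8$ and $d=\lceil CB^{1/(p+2)}\rceil$. There are $2d$ nonzero eigenvalues, each at most $(2d)^{-p}$, and $f^*=\beta\cdot\bar x$ has norm at most 1. Conditions (9) hold.

Since $\|h-f^*\|_{L^2}^2\ge\rho(h-\beta\cdot x)^2-e^{-d}$, inequality (12) holds as well. The proof of Theorem 1 then gives the bound $c\kappa^2\ge cB^{-p/(p+2)}$. For the term in $m$, use the last construction of that proof with $d'=\lceil Cm^{1/(p+1)}\rceil$, $a^2=d'^{-p}$, and the kernel multiplied by $d'^{1-p}$.

For the upper bound, let $n=\min\{m,\lfloor cB^{(p+1)/(p+2)}\rfloor\}$, and return $h=0$ if $n=0$. Otherwise put $\ell=\lceil n^{1/(p+1)}\rceil$ and $\theta_0=\ell^{-p}$. The encoder selects the least $\theta=2^i\theta_0$, $i\ge0$, with $\Gamma(\theta)\le(p+1)\ell$. Since $\Gamma(1)\le1$, we have $\theta\le2$. Sending $i$ and $\mathbf K'$ takes $O(n\ell)$ bits, which is at most $B$ for small $c$.

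We first show that $\mathbb E\theta\le C\theta_0$. Let $\widehat\Sigma$ be the empirical version of $\Sigma$, and let $D_j$ be its diagonal entries in the eigenbasis of $\Sigma$. The variable $W=\ell^{-1}\sum_jD_j\min\{j,\ell\}^p$ has mean at most $p/(p-1)$. Hadamard's inequality, and $\log(1+ab)\le\log a+b$ for $a\ge1$, show that every positive $\theta'\ge W\theta_0$ satisfies
$$\Gamma(\theta')\le\sum_j\log(1+D_j/\theta')\le p\sum_{j\le\ell}\log(\ell/j)+\ell\le(p+1)\ell.$$
Hence $\theta\le2\theta_0\max\{1,W\}$.

The decoder returns the clipped hypothesis of Proposition 2 with $\lambda=8\theta$. Put $g=h'-f^*$ and $\nu=\frac1n\sum_i(y_i-f^*(x_i))K(x_i,\cdot)$. On $\mathcal G$, inequality (3) with $f=f^*$ gives
$$\langle g,(\widehat\Sigma+\theta)g\rangle_K\le2\langle g,\nu\rangle_K+\tfrac32\lambda+\zeta.$$
By the Cauchy–Schwarz inequality, it follows that
$$\langle g,(\widehat\Sigma+\theta)g\rangle_K\le4\|(\widehat\Sigma+\theta)^{-1/2}\nu\|_K^2+3\lambda+2\zeta.$$
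Given the inputs, the first term on the right has mean at most $8\Gamma(\theta)/n$. Since $r\le2\Gamma(\theta)$, the right side has mean $O(\ell/n+\theta_0)=O(\theta_0)$.

Finally, the operator Bernstein inequality (see Rudi *et al.*, 2015) states that $\Sigma+\theta_0\preceq2(\widehat\Sigma+\theta_0)$ except with probability $C\theta_0^{-1}e^{-cn\theta_0}$. This probability is $O(\theta_0)$, because $n\theta_0\asymp\ell$. On this event, $\|g\|_{L^2}^2\le2\langle g,(\widehat\Sigma+\theta)g\rangle_K$. Off this event or off $\mathcal G$, the clipped error is at most 4. The expected error is therefore $O(\theta_0)=O(n^{-p/(p+1)})$. □

### 4.3 Classification error

The hinge bound of Theorem 1 concerns the real-valued hypothesis. The same method bounds the error of its sign.

**Theorem 3.** *Let $m\ge2$, $B\ge1$ and $d\ge C\log m$. For the kernel $K_0$, of rank $2d$, and any $B$-bit scheme returning a kernel expansion $h$, there is a distribution whose Bayes classifier is the sign of a function in the Hilbert space, and for which the expected excess classification error of $\operatorname{sign}h$ is at least $c\min\{1,d/\sqrt B\}$.*

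*Proof.* Let $\kappa=\min\{1,d/\sqrt{200B}\}$. Let $y=\operatorname{sign}Y$ on $\Omega$, and let $y$ be a fair coin elsewhere. Then $\operatorname{sign}(\beta\cdot\bar x)$ is a Bayes classifier. Write $h=v\cdot\bar x$.

The scale of $v$ is now arbitrary, but it can be estimated from the context. Let $\beta^{(j)}$ be $\beta$ with group $j$ set to zero, and put $s_j=v\cdot\beta^{(j)}/\|\beta^{(j)}\|^2$. When the sample lies in $\Omega$, this is a function of $(\mathcal C_j,\mathbf Y)$. So Proposition 5 applies to $v'_{j,k}=v_{j,k}/s_j$, taken to be zero when undefined.

Except with probability $e^{-d/18}$, we have $|A|\ge d/2$, and hence $\|\beta^{(j)}\|\ge\kappa/2$ for all $j$. Suppose in addition that $v$ makes an angle at most $\vartheta=1/2000$ with $\beta$. Then $\|v/s-\beta\|\le\vartheta\kappa$ for some $s>0$, and $|s_j/s-1|\le2\vartheta$ for all $j$. This implies $\|v'-\beta\|\le6\vartheta\kappa<\kappa/300$.

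It follows that, with probability at least $1/800$, we have $\|\beta\|\ge\kappa/2$ and either $v=0$ or the angle exceeds $\vartheta$. In that case, by rotational invariance, the two classifiers disagree on a subset of $\Omega$ of constant probability on which $|\beta\cdot x|\ge c\kappa$. On this subset $|\mathbb E[y\mid x]|\ge c\kappa$, so the excess error is at least $c\kappa$. □

With the exact matrix, minimizing the empirical classification error gives excess error $O(\sqrt{d/m})$ by the VC bound. Matching it thus requires $\Omega(md)$ bits, and with $O(d^2)$ bits the excess error is bounded below by a constant.

## 5 Conclusion

We determined, up to constant factors, the worst-case trade-off between the size of a label-independent kernel approximation and the excess risk that it permits. A subsampled and quantized eigendecomposition is optimal among all representations, for the three losses of Theorem 1 and for the regression classes of Theorem 2.

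Cortes *et al.* (2010) close by suggesting that approximation and training might be better combined. In terms of storage, our results confirm this. An encoder that sees the labels can train the SVM itself and store $O(m\log m)$ bits, while one that does not see them needs $\Omega(m^2)$ bits in the worst case.

Our lower bounds use high-dimensional inputs, and do not cover algorithms that evaluate the kernel again during training. The hinge bound does not cover nonlinear post-processing of the kernel expansion. The optimal trade-off with such post-processing, and the trade-off for SVMs under eigenvalue decay, are not settled here.

## A Lemma 1

The following bound is standard.

**Lemma 1.** *If the loss is $L_0$-Lipschitz in the prediction, then for a sample of size $n$,*
$$\mathbb E\sup_f\Big\{R(f)-\widehat R(f)-\tfrac\lambda2\|f\|_K^2\Big\}\le\frac{2L_0^2}{\lambda n}.$$

*Proof.* Let $\sigma_i$ be independent uniform signs. By symmetrization, the left side is at most
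$$2\,\mathbb E\sup_f\Big\{\frac1n\sum_i\sigma_iL(y_i,f(x_i))-\frac\lambda4\|f\|_K^2\Big\}.$$
The contraction principle remains valid with an additive term depending on $f$ (Meir and Zhang, 2003). We may therefore replace $L(y_i,f(x_i))$ by $L_0f(x_i)$. The supremum then equals $\frac{L_0^2}\lambda\|\frac1n\sum_i\sigma_iK(x_i,\cdot)\|_K^2$, whose mean is at most $L_0^2/(\lambda n)$. □
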